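# Horizon-Free Reinforcement Learning with Unbiased Policy Evaluation and Linear Action-Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that when the action-value function of every policy is linear in $d$ known features, the number of episodes needed for reinforcement learning grows only polylogarithmically with the horizon $H$. We give two algorithms, neither of which uses a simulator. The first applies to discounted and other terminating Markov decision processes with values in $[0,1]$. With probability $1-\delta$, it finds an $\epsilon$-optimal policy from $O(d^6\epsilon^{-2}\log^4(2dH/\epsilon\delta))$ episodes. The second handles time-homogeneous problems with a fixed horizon, using a number of episodes polynomial in $d$, $1/\epsilon$ and $\log(H/\delta)$. Earlier bounds under this assumption were polynomial in $H$, even with a simulator.

## I. Introduction

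We consider the task of finding a near-optimal policy for a large Markov decision process (MDP) by running episodes from a fixed initial state. Suppose that rewards are scaled so that all values lie in $[0,1]$. A single policy can then be evaluated from $O(\epsilon^{-2})$ episodes, however long they are. Jiang and Agarwal [3] asked whether *finding* a good policy must become harder as the horizon $H$ grows. A bound on the number of episodes that is polylogarithmic in $H$ is called horizon-free.

Such bounds are known when the transition probabilities are tabular or belong to a known parametric class. Policy iteration with function approximation rests on a weaker premise, namely that the features represent the *values* of policies. To our knowledge, the question has remained open under this premise. We settle it when the representation is exact.

A similar premise underlies the work of Winnicki and Srikant [1], which builds on [2]. They fit features only to unbiased returns of complete rollouts, and they analyze the iterates through a one-sided bound on the Bellman residual. As a result, fitting errors are not compounded along a trajectory. We also use unbiased returns, and we measure the residual only as a sum over a complete rollout. Up to a constant, this sum is the return plus a sum of nonnegative terms. For the optimal value function it is of order one, whatever the length of the rollout. Because the terms are nonnegative, it remains of order one when restricted to any set of states.

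The paper makes three contributions.

- For terminating MDPs, which include discounted MDPs, we show that $\tilde O(d^6/\epsilon^2)$ episodes suffice (Section III). Here $\tilde O$ hides powers of $\log(2dH/\epsilon\delta)$. The bound does not depend on the numbers of states and actions, or on any norm of the features or weights.
- We obtain a horizon-free bound for time-homogeneous MDPs with a fixed horizon, where the weights may differ at each of the $H$ steps (Section IV).
- We introduce a rank test for eliminating weight vectors. It uses linearity only for an optimal policy and for the policies that differ from it at a single state.

The earlier results closest to ours fall into two groups.

- *Horizon-free bounds with a model of the transitions.* These cover tabular MDPs [4], [5], linear mixture MDPs [6], linear MDPs [7], and general known classes of transition kernels [8].
- *Bounds that assume only linear action-value functions.* These include planners that use a simulator [9]–[11] and online algorithms [12]–[14]. All are polynomial in $H$.

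The assumption of the second group is strictly weaker than that of a linear MDP [12]. It cannot be weakened to linearity of the optimal action-value function alone, since then exponentially many samples can be necessary [15]. In our normalization, the planner of Weisz et al. [11] uses $\tilde O(d^2H^3/\epsilon^2)$ rollouts, started from states of its choice.

The first polynomial bound without a simulator is due to Weisz, György and Szepesvári [12]. They observed that the transitions can fail to be linear only because of states at which the choice of action is irrelevant. Lemma 3 below is a stationary version of this observation. They allow a different kernel at each step, with rewards in $[0,1]$ per step, and use $\tilde O(d^7H^{11}/\epsilon^2)$ transitions. That model has $dH$ weights, and for it Theorem 1 gives $\tilde O(d^6H^9/\epsilon^2)$ transitions. Optimistic elimination by average Bellman residuals is due to Jiang et al. [16].

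The works [11], [12] tolerate approximation error and see the features only at visited states, and [11] runs in polynomial time. We assume exact features that are known in advance, and we bound only the number of episodes.

## II. Preliminaries

The MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A$ and an initial state $s_0$. We write $z=(s,a)$. Taking action $a$ at state $s$ yields a random reward in $[0,1]$ with mean $r(z)$. The process then moves to $s'$ with probability $P(s'|z)$, and with the remaining probability the episode ends. The learner knows neither $P$ nor $r$.

**Assumption 1.** There is a known $H$ such that, from every pair $z$ and however the later actions are chosen, the expected number of steps is at most $H$ and the expected total reward is at most $1$. $\diamond$

An MDP with discount factor $\alpha$ takes this form if we end the episode with probability $1-\alpha$ after each step and multiply the rewards by $1-\alpha$. Then $H=1/(1-\alpha)$.

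A policy is a map $\mu:\mathcal S\to\mathcal A$. Define

$$P_\mu Q(z)=\sum_{s'}P(s'|z)\,Q(s',\mu(s')),\qquad TQ(z)=r(z)+\sum_{s'}P(s'|z)\max_aQ(s',a).$$

Under Assumption 1, the matrix $I-P_\mu$ is invertible. The action-value function of $\mu$ solves $Q^\mu=r+P_\mu Q^\mu$, and $J^\mu(s)=Q^\mu(s,\mu(s))$. Some policy $\mu^*$ is optimal, even among history-dependent rules. Its values $Q^*$ and $J^*$ satisfy $Q^*=TQ^*$ and $J^*(s)=\max_aQ^*(s,a)$ [17].

The learner is given a matrix $\Phi$ whose rows are feature vectors $\phi(z)\in\mathbb R^d$.

**Assumption 2.** For every policy $\mu$ there is a vector $\theta^\mu$ with $Q^\mu=\Phi\theta^\mu$. $\diamond$

This is the action-value form of the case $\delta_2=0$ in [1]. We write $\theta^*=\theta^{\mu^*}$.

We normalize the features with a barycentric spanner [18]. Delete redundant columns of $\Phi$, choose a set $\mathcal D$ of $d$ rows with the largest absolute determinant, and change coordinates so that these rows are the unit vectors. By Cramer's rule, every entry of $\Phi$ now lies in $[-1,1]$. Hence $\theta^*\in[0,1]^d$, and

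$$\|\Phi\theta\|_\infty\le\|\theta\|_1=\sum_{z\in\mathcal D}|(\Phi\theta)(z)|\quad\text{for all }\theta. \tag{1}$$

For $\theta\in\mathbb R^d$, let

$$Q_\theta=\Phi\theta,\qquad J_\theta(s)=\max_aQ_\theta(s,a),\qquad \Delta_\theta(s,a)=J_\theta(s)-Q_\theta(s,a)\ge0 .$$

Consider an episode with pairs $z_t=(s_t,a_t)$ and rewards $g_t$. Sums over $t$ run over the steps of the episode, and functions of the state are taken to be zero after it ends. For $U\subseteq\mathcal S$, define

$$G=\sum_tg_t,\qquad \Gamma_\theta=\sum_t\Delta_\theta(z_t),\qquad \Gamma^U_\theta=\sum_t\mathbf 1_U(s_t)\Delta_\theta(z_t).$$

Telescoping gives

$$G+\Gamma_\theta-J_\theta(s_0)=\sum_t\big(g_t+J_\theta(s_{t+1})-Q_\theta(z_t)\big).$$

The left side is therefore an unbiased estimate of the Bellman residual $TQ_\theta-Q_\theta$ summed along the rollout. In particular, for every policy $\mu$,

$$\mathbb E_\mu[G+\Gamma_{\theta^*}]=J^*(s_0)\le1, \tag{2}$$

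and the same identity holds from any other starting state.

## III. Rank Test Algorithm

Fix $\epsilon,\delta\in(0,1]$ and a sufficiently large absolute constant $c$. Let $N=2dH/(\epsilon\delta)$, and set

$$\tau=N^{-c},\quad L=\lceil c^2\ln N\rceil,\quad K=d^2L,\quad \beta=\frac{\epsilon}{30d},\quad n=\Big\lceil\frac{12KL^2}{\beta^2}\Big\rceil .$$

The numbers $H$, $L$, $K$, $1/\beta$ and $n$ are bounded by fixed polynomials in $c$ and $N$. Since $N\ge2$, for large $c$ we have

$$6HL\sqrt{Kd\tau}\le\beta. \tag{3}$$

The candidate weights form the grid

$$\Theta=\{\theta\in[0,1]^d\cap(\tau/d)\mathbb Z^d:\ \|\Phi\theta\|_\infty\le2\}.$$

Note that $\Delta_\theta\le4$ on $\Theta$ and that $|\Theta|+1\le N^{(c+1)d}$. For $\theta\in\Theta$, let

$$S_\theta=\{s:\max_a\Delta_\theta(s,a)>2\tau\},\qquad
\mathcal U(\theta)=\Big\{S_\theta\setminus\bigcup_{\theta'\in\Theta'}S_{\theta'}\ :\ \Theta'\subseteq\Theta,\ |\Theta'|\le3d\Big\}.$$

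Thus $S_\theta$ is the set of states at which, according to $\theta$, the action matters.

---

**Algorithm 1: Optimistic Elimination With Complete Rollouts and a Rank Test**

**Input:** $\Phi$, $H$, $\epsilon$, $\delta$. Let $\Theta_1=\Theta$. For $k=1,\dots,K$:

1. Choose $\theta_k\in\Theta_k$ to maximize $J_\theta(s_0)$. Let $\mu_k$ be greedy for $Q_{\theta_k}$.
2. Run $n$ episodes with $\mu_k$. Let $\hat{\mathbb E}_k$ denote the average over these episodes.
3. If $\hat{\mathbb E}_kG\ge J_{\theta_k}(s_0)-\epsilon/2$, return $\mu_k$.
4. Let $\Theta_{k+1}$ consist of those $\theta\in\Theta_k$ that pass three tests:
   - (a) $\Gamma_\theta\le L$ on every episode observed so far.
   - (b) $\sum_{i\le k}\big(\hat{\mathbb E}_i[G+\Gamma_\theta]-J_\theta(s_0)\big)^2\le\beta^2$.
   - (c) For each $U\in\mathcal U(\theta)$ there is a $k\times k$ matrix $M$, with rank at most $2d+1$ and entries in $[0,4H]$, such that
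$$\sum_{i\le j}\big(\hat{\mathbb E}_i\Gamma^U_{\theta_j}-M_{ij}\big)^2\le\beta^2\quad\text{for every }j\le k.$$

If some $\Theta_k$ is empty, or if the loop ends, return any policy.

---

The algorithm can be read in terms of the matrix of empirical residuals

$$D_{ij}=\hat{\mathbb E}_i[G+\Gamma_{\theta_j}]-J_{\theta_j}(s_0).$$

Test (b) makes the entries with $i<j$ small, and each unsuccessful round produces a large diagonal entry. A matrix of low rank cannot keep this pattern for long. However, $D$ need not have low rank, because a wrong $\theta_j$ may distinguish between actions at states where all actions are optimal. Test (c) requires each candidate to exhibit low rank on the states where it claims that the action matters. We will see that $3d$ candidates essentially cover the states claimed by all the others.

We first record two standard estimates, with proofs.

**Lemma 1.** Let $Y_t\in[0,b]$ be $\mathcal F_{t+1}$-measurable, and suppose that $\mathbb E[\sum_{t'\ge t}Y_{t'}\mid\mathcal F_t]\le b$ for all $t$. Then $\Pr(\sum_tY_t>3bk)\le2^{-k}$ for every integer $k\ge0$.

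*Proof.* Cut the sequence whenever the sum since the previous cut exceeds $2b$. Each piece has sum at most $3b$, so a total above $3bk$ requires at least $k$ cuts. By Markov's inequality, each further cut occurs with conditional probability at most $1/2$. ∎

**Lemma 2.** Let $W$ be a $k\times k$ matrix of rank at most $R$ with entries in $[-C,C]$. Suppose that, for some $\eta>0$ and all $j$, we have $|W_{jj}|\ge2\eta$ and $\sum_{i<j}W_{ij}^2\le\eta^2$. Then $k\le R\ln(1+kRC^2/\eta^2)$.

*Proof.* We may assume that the rank equals $R$. Choose $R$ rows that span the largest volume. By Cramer's rule, $W_{ij}=x_i^\top y_j$, where $x_i\in[-1,1]^R$ and $y_j$ is column $j$ restricted to the chosen rows.

Let $\lambda=\eta^2/(RC^2)$ and $A_j=\lambda I+\sum_{i<j}x_ix_i^\top$. Then $y_j^\top A_jy_j\le2\eta^2$, so the Cauchy–Schwarz inequality gives $x_j^\top A_j^{-1}x_j\ge2$. Hence $\det A_{j+1}\ge3\det A_j$. Bounding the last determinant through its trace gives $3^k\lambda^R\le(\lambda+k)^R$. ∎

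The next lemma describes the structure that Assumption 2 imposes on the transitions. Let

$$S^*=\{s:\Delta_{\theta^*}(s,a)>0\text{ for some }a\}.$$

**Lemma 3.** There are vectors $\psi(z),u(s)\in\mathbb R^d$ such that $P(s|z)=\psi(z)^\top u(s)$ for all $z$ and all $s\in S^*$.

*Proof.* Let the vectors $\psi(z)$ be the rows of $(I-P_{\mu^*})\Phi$. Fix $s\in S^*$ and an action $a$ with $\Delta_{\theta^*}(s,a)>0$. Let $\mu$ agree with $\mu^*$, except that $\mu(s)=a$. Subtracting the two Bellman equations gives

$$(I-P_{\mu^*})(Q^*-Q^\mu)=(P_{\mu^*}-P_\mu)Q^\mu=\kappa\,P(s|\cdot),$$

where $\kappa=Q^\mu(s,\mu^*(s))-Q^\mu(s,a)$. If $\kappa=0$, then $Q^\mu=Q^*$, and so $\kappa=\Delta_{\theta^*}(s,a)>0$, a contradiction. We may therefore take $u(s)=(\theta^*-\theta^\mu)/\kappa$. ∎

The learner knows none of $\psi$, $u$ and $S^*$, and we have no bound on $u$. This is why test (c) refers only to rank.

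**Corollary 1.** Let $U\subseteq S^*$. Take any policies $\mu_i$, vectors $\theta_j$, and stopping times $\sigma_i\le\infty$ for the sequence $z_0,z_1,\dots$. Then the matrix

$$M_{ij}=\mathbb E_{\mu_i}\sum_{t\le\sigma_i}\mathbf 1_U(s_t)\Delta_{\theta_j}(z_t) \tag{4}$$

has rank at most $2d+1$.

*Proof.* Let $f_j=\mathbf 1_UJ_{\theta_j}$. The event $\{t<\sigma_i\}$ is determined by $z_0,\dots,z_t$. Applying Lemma 3 to the conditional expectation of $f_j(s_{t+1})$ gives

$$M_{ij}=f_j(s_0)+\Big(\mathbb E_{\mu_i}\sum_{t<\sigma_i}\psi(z_t)\Big)^{\!\top}\sum_{s\in U}u(s)f_j(s)-\Big(\mathbb E_{\mu_i}\sum_{t\le\sigma_i}\mathbf 1_U(s_t)\phi(z_t)\Big)^{\!\top}\theta_j .$$

The three terms have ranks at most $1$, $d$ and $d$. ∎

We can now state the main result.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 runs at most

$$Kn=O\Big(\frac{d^6}{\epsilon^2}\log^4\frac{2dH}{\epsilon\delta}\Big)$$

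episodes. With probability at least $1-\delta$, it returns a policy $\mu$ with $J^\mu(s_0)\ge J^*(s_0)-\epsilon$.

*Proof.* The number of episodes follows from the choice of parameters. Let $\bar\theta$ be $\theta^*$ rounded down to the grid. By (1), $\|Q_{\bar\theta}-Q^*\|_\infty\le\tau$. Hence

$$\bar\theta\in\Theta,\qquad |\Delta_{\bar\theta}-\Delta_{\theta^*}|\le2\tau,\qquad S_{\bar\theta}\subseteq S^*. \tag{5}$$

*Step 1: Concentration.* Consider the following events, in which only rounds that are actually played are counted.

- (E1) Every episode has at most $HL$ steps and satisfies $G+\Gamma_{\theta^*}\le L-1$.
- (E2) In every round $i$, the averages $\hat{\mathbb E}_iG$ and $\hat{\mathbb E}_i[G+\Gamma_{\theta^*}]$ are within $\beta/(2\sqrt K)$ of $J^{\mu_i}(s_0)$ and $J^*(s_0)$, respectively.
- (E3) For all $\theta\in\Theta$ and all $j$, if $\Gamma_\theta\le L$ on every episode of rounds $1,\dots,j$, then $\sum_{i\le j}\Pr_{\mu_i}(\Gamma_\theta>L)\le dL/n$.
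- (E4) For all $\theta\in\Theta$ and $U\in\mathcal U(\bar\theta)$, the errors $\xi_i=(\hat{\mathbb E}_i-\mathbb E_{\mu_i})\min\{\Gamma_\theta^U,L\}$ satisfy $\sum_i\xi_i^2\le\beta^2/4$.

Lemma 1 applies to the length of an episode with $b=H$. By (2), it applies to $G+\Gamma_{\theta^*}$ with $b=2$. So (E1) fails with probability at most $2Kn\,2^{-\lfloor(L-1)/6\rfloor}$.

The same tail bound shows that $G$ and $G+\Gamma_{\theta^*}$ are sub-exponential with absolute constants. Given the past, the episodes of a round are independent and identically distributed. By Bernstein's inequality, (E2) fails with probability at most $4Ke^{-c_0L^2}$, for an absolute constant $c_0>0$.

For (E3), fix $\theta$ and let $p_i=\Pr_{\mu_i}(\Gamma_\theta>L)$. Since $(1-p_i)^ne^{np_i}\le1$, the process

$$\mathbf 1\{\Gamma_\theta\le L\text{ throughout rounds }1,\dots,j\}\,\exp\Big(n\sum_{i\le j}p_i\Big)$$

is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $e^{dL}$ is at most $e^{-dL}$. So (E3) fails with probability at most $N^{(c+1)d}e^{-dL}$.

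For (E4), fix $\theta$ and $U$. Given the past, Hoeffding's inequality gives $\Pr(|\xi_i|>x)\le2e^{-2nx^2/L^2}$. Integrating, the conditional mean of $e^{n\xi_i^2/L^2}$ is at most $3$. By Markov's inequality,

$$\sum_i\xi_i^2\le3KL^2/n\le\beta^2/4$$

except with probability $3^Ke^{-3K}\le e^{-K}$. There are at most $(|\Theta|+1)^{4d}$ pairs $(\theta,U)$, so (E4) fails with probability at most $N^{4(c+1)d^2}e^{-K}$.

For large $c$, each of the four bounds is at most $\delta/4$. From now on we assume (E1)–(E4).

*Step 2: The vector $\bar\theta$ is never eliminated.* Consider round $k$. By (5) and (E1), $|\Gamma_{\bar\theta}-\Gamma_{\theta^*}|\le2\tau HL\le1$ on every observed episode. So $\bar\theta$ passes test (a). By (E2) and (3), each residual of $\bar\theta$ in test (b) has absolute value at most

$$\frac{\beta}{2\sqrt K}+3\tau HL\le\frac{\beta}{\sqrt K}.$$

So $\bar\theta$ passes test (b).

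For test (c), fix $U\in\mathcal U(\bar\theta)$. By (5), $U\subseteq S^*$. Rare episodes could dominate the expectation of $\Gamma^U_{\theta_j}$, so we use stopped sums. For $i\le k$, let $\sigma_i$ be the first time $t$ at which

$$\sum_{t'\le t}\Delta_{\theta_j}(z_{t'})>L\quad\text{for some }j\text{ with }i\le j\le k,$$

and let $\sigma_i=\infty$ if there is no such time. Define $M$ by (4), where the expectation is over a new episode and $\theta_1,\dots,\theta_k$ are held fixed. Its entries lie in $[0,4H]$, and its rank is at most $2d+1$ by Corollary 1.

For $i\le j$, every episode of round $i$ has $\Gamma_{\theta_j}\le L$. For $i<j$ this is test (a), and for $i=j$ we have $\Gamma_{\theta_j}=0$ because $\mu_j$ is greedy. Therefore

$$\hat{\mathbb E}_i\Gamma^U_{\theta_j}=\hat{\mathbb E}_i\min\{\Gamma^U_{\theta_j},L\}\quad\text{for }i\le j, \tag{6}$$

and (E3) gives

$$\sum_{i\le k}\Pr\nolimits_{\mu_i}(\sigma_i<\infty)\le\sum_{j\le k}\sum_{i\le j}\Pr\nolimits_{\mu_i}(\Gamma_{\theta_j}>L)\le\frac{KdL}{n}.$$

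For $i\le j$, the stopped sum in (4) lies in $[0,L+4]$, and it equals $\min\{\Gamma^U_{\theta_j},L\}$ when $\sigma_i=\infty$. Hence, for each $j$,

$$\sum_{i\le j}\big|M_{ij}-\mathbb E_{\mu_i}\min\{\Gamma^U_{\theta_j},L\}\big|\le(L+4)\frac{KdL}{n}\le\frac{d\beta^2}{6}\le\frac\beta2 .$$

Combining this with (6) and (E4) by the triangle inequality shows that $\bar\theta$ passes test (c).

*Step 3: The algorithm returns at line 3.* By Step 2, no $\Theta_k$ is empty. Suppose that all $K$ rounds are unsuccessful. Then line 3 and test (b) give

$$D_{jj}<-\epsilon/2,\qquad \sum_{i<j}D_{ij}^2\le\beta^2\qquad(1\le j\le K). \tag{7}$$

We select a set $\mathcal I$ of rounds, working backward from $j=K$ to $j=1$. Let

$$B_j=\tau^2I+\sum_{q\in\mathcal I,\ q>j}\theta_q\theta_q^\top,$$

and put $j$ in $\mathcal I$ if $\theta_j^\top B_j^{-1}\theta_j>1/\tau$. Each selection multiplies the determinant by more than $1/\tau$. The determinant starts at $\tau^{2d}$. By the trace bound and (3), it ends at no more than $(\tau^2+K)^d\le\tau^{-d}$. Hence $|\mathcal I|\le3d$.

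Fix $j\notin\mathcal I$, and let $s$ lie outside $\bigcup_{q\in\mathcal I,\,q>j}S_{\theta_q}$. For $v=\phi(s,a)-\phi(s,a')$, the Cauchy–Schwarz inequality gives

$$(v^\top\theta_j)^2\le\frac{v^\top B_jv}{\tau}\le\frac{4d\tau^2+3d\cdot4\tau^2}{\tau}=16d\tau .$$

So $\Delta_{\theta_j}\le4\sqrt{d\tau}$ outside this union. The union is partitioned by the sets

$$U_q=S_{\theta_q}\setminus\bigcup_{q'\in\mathcal I,\ q'>q}S_{\theta_{q'}}$$

with $q\in\mathcal I$ and $q>j$. By (E1) and (3), for every $i$,

$$\Big|\hat{\mathbb E}_i\Gamma_{\theta_j}-\sum_{q\in\mathcal I,\ q>j}\hat{\mathbb E}_i\Gamma_{\theta_j}^{U_q}\Big|\le4HL\sqrt{d\tau}\le\frac{\beta}{\sqrt K}. \tag{8}$$

For $q\in\mathcal I$ we have $U_q\in\mathcal U(\theta_q)$. If $q>1$, then $\theta_q$ passed test (c) in round $q-1$. Let $M^q$ be the corresponding $(q-1)\times(q-1)$ matrix for $U_q$, padded with zeros to size $K\times K$. If $1\in\mathcal I$, let $M^1=0$. Define

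$$W_{ij}=\hat{\mathbb E}_iG-J_{\theta_j}(s_0)+\sum_{q\in\mathcal I}M^q_{ij}.$$

The rank of $W$ is at most $2+3d(2d+1)\le11d^2$. In an unsuccessful round $\hat{\mathbb E}_iG\le2$, so $|W_{ij}|\le4+12dH\le16dH$.

Column $j$ of $M^q$ vanishes when $q\le j$. Thus, for $j\notin\mathcal I$, test (c) and (8) give

$$\Big(\sum_{i\le j}(W_{ij}-D_{ij})^2\Big)^{1/2}\le3d\beta+\beta\le4d\beta .$$

Together with (7), this yields

$$\Big(\sum_{i<j}W_{ij}^2\Big)^{1/2}\le5d\beta=\frac\epsilon6,\qquad |W_{jj}|\ge\frac\epsilon2-4d\beta\ge\frac\epsilon3 .$$

Apply Lemma 2, with $\eta=\epsilon/6$, to the submatrix of $W$ whose rows and columns lie outside $\mathcal I$. We obtain

$$K-3d\le11d^2\ln\big(1+11Kd^2(96dH/\epsilon)^2\big).$$

The right side is $O(d^2(\ln N+\ln c))$, while $K\ge c^2d^2\ln N$. For large $c$ this is a contradiction.

*Step 4: The returned policy is near-optimal.* Suppose that the algorithm returns $\mu_k$ at line 3. Since $\bar\theta\in\Theta_k$, we have $J_{\theta_k}(s_0)\ge J^*(s_0)-\tau$. By (E2),

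$$J^{\mu_k}(s_0)\ge\hat{\mathbb E}_kG-\beta\ge J^*(s_0)-\tau-\epsilon/2-\beta\ge J^*(s_0)-\epsilon. \qquad∎$$

**Remark 1.** Apart from the linearity of $Q^*$, Assumption 2 was used only in Lemma 3. Theorem 1 therefore holds if the features represent $Q^\mu$ just for one optimal policy and for the policies that differ from it at one state.

**Remark 2.** Consider a discounted MDP with unscaled rewards in $[0,1]$. Theorem 1 gives an $\epsilon$-optimal policy after $\tilde O(d^6(1-\alpha)^{-3}\epsilon^{-2})$ transitions in expectation, for every $\epsilon\le1/(1-\alpha)$. Theorem 1.4 of [11] states that $\Omega(d^2(1-\alpha)^{-3}\epsilon^{-2})$ expected queries are necessary, even with exact known features and a generative model, provided that

$$\alpha\ge\tfrac7{12},\qquad d\ge3,\qquad \delta\le0.08,\qquad \epsilon<\frac{0.05\,\alpha}{(1-\alpha)(1+\alpha)^2}.$$

Our exponents of $1/(1-\alpha)$ and $1/\epsilon$ are thus optimal over this entire range.

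## IV. Fixed Horizon Algorithm

Horizon-free bounds are often stated for episodes of exactly $H$ steps, with transitions and rewards that do not depend on time. The optimal weights then depend on the number of steps that remain. Adding this number to the state would raise the dimension to $dH$. We instead replace the clock by a random counter with few levels, a device known from the pricing of American options [19].

In this section $P$ is stochastic. For a sequence $\pi$ of policies, let $Q_h^\pi(z)$ be the expected reward over $h$ steps when we start with $z$ and then follow $\pi$. Let $Q_h=\max_\pi Q^\pi_h$, with $Q_0=0$, and let $J_h(s)=\max_aQ_h(s,a)$. The following assumption replaces Assumptions 1 and 2.

**Assumption 3.** We have $Q_H\le1$, and $Q_h^\pi$ lies in the column space of $\Phi$ for every $\pi$ and every $h\le H$. $\diamond$

Linear MDPs whose total reward is at most $1$ satisfy this assumption. Let $c'$ be a large absolute constant, and set

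$$\eta=\frac{\epsilon}{16d},\qquad m=\lceil c'\eta^{-2}\ln N\rceil .$$

---

**Algorithm 2: Rank Test Algorithm With a Random Counter**

**Input:** $\Phi$, $H$, $\epsilon$, $\delta$.

1. If $H\le2m$, let $m_0=H$ and $p=1$. Otherwise, let $m_0=m$ and $p=m/((1-\eta)H)$.
2. Form an MDP with states $(s,k)$, where $1\le k\le m_0$, and initial state $(s_0,m_0)$. After each step, the counter $k$ drops by one with probability $p$, independently of everything else. The episode ends when the counter reaches zero. Halve the rewards, and use the features $e_k\otimes\phi(s,a)\in\mathbb R^{m_0d}$.
3. Run Algorithm 1 on this MDP with inputs $H$, $\epsilon/8$ and $\delta/2$, using one real episode for each of its episodes. If the counter ever outlasts a real episode, return any policy.
4. Return the resulting policy together with its counter. It acts arbitrarily once the counter reaches zero.

---

The analysis needs two consequences of Assumption 3. The summation in part (a) follows the total variation bound for linear MDPs in [7].

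**Lemma 4.** (a) For $1\le h\le H$, we have $\|Q_h-Q_{h-1}\|_\infty\le d/h$.

(b) If $H>d$, then $Q^\pi_h$ lies in the column space of $\Phi$ for every $\pi$ and every $h\ge1$.

*Proof.* (a) Each difference $Q_h-Q_{h-1}$ is nonnegative and lies in the column space. By (1),

$$\sum_{h=1}^H\|Q_h-Q_{h-1}\|_\infty\le\sum_{z\in\mathcal D}Q_H(z)\le d .$$

The terms on the left are nonincreasing in $h$, because $Q_h=TQ_{h-1}$ and $T$ is nonexpansive. This proves (a).

(b) Let $\mathcal V_h$ be the span of all $Q^\pi_{h'}$ with $h'\le h$, and let $\mathcal V_0=\{0\}$. Then

$$\mathcal V_{h+1}=\operatorname{span}\{r\}+\sum_\mu P_\mu\mathcal V_h .$$

The spaces $\mathcal V_0\subseteq\dots\subseteq\mathcal V_H$ have dimension at most $d<H$, so two consecutive ones coincide. By the recursion, the sequence is constant from that point on. ∎

**Theorem 2.** Under Assumption 3, Algorithm 2 runs $\tilde O(d^{18}/\epsilon^{14})$ episodes. With probability at least $1-\delta$, its output has expected $H$-step reward at least $J_H(s_0)-\epsilon$.

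*Proof.* The new MDP has feature dimension at most $2md=\tilde O(d^3/\epsilon^2)$, which gives the number of episodes. If $H\le2m$, the new MDP is the original problem with halved rewards, and Theorem 1 applies directly. Suppose now that $H>2m$.

Let $\ell$ be the number of steps until the counter falls from $m$ to zero. It is independent of the actions, and $\mathbb E\ell=m/p\le H$. Each block of $H$ steps has conditional expected reward at most $1$. So, before halving, the expected total reward from any pair is at most

$$\sum_{j\ge0}\Pr(\ell>jH)\le1+\mathbb E\ell/H\le2 .$$

Thus the new MDP satisfies Assumption 1.

Given the path of the counter, a policy of the new MDP is a finite sequence of policies of the original MDP. At each level of the counter, its action-value function is therefore an average of vectors $Q^\pi_h/2$. By Lemma 4(b), Assumption 2 holds as well.

Let $h_0=\lceil(1-2\eta)H\rceil$ and $\zeta=N^{-c'/2}$. The event $\{\ell\le h\}$ is the event that a binomial variable with parameters $(h,p)$ is at least $m$. We have $Hp=m/(1-\eta)$ and $(h_0-1)p\le(1-\eta)m$. Chernoff's bounds give

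$$\max\{\Pr(\ell>H),\ \Pr(\ell<h_0)\}\le e^{-\eta^2m/2}\le\zeta .$$

The number of episodes is bounded by a fixed polynomial in $c'$ and $N$. So, for large $c'$, the counter outlasts some episode with probability at most $\delta/2$.

Let $V^*$ be the optimal value of the new MDP at its initial state, and let $V$ be the value of the output, both before halving. By Theorem 1 and a union bound, $V\ge V^*-\epsilon/4$ with probability at least $1-\delta$.

One way to act in the new MDP is to follow an optimal $h_0$-step sequence of policies. Together with Lemma 4(a), this gives

$$V^*\ge(1-\zeta)J_{h_0}(s_0)\ge J_H(s_0)-\zeta-\frac{d(H-h_0)}{h_0}\ge J_H(s_0)-\zeta-\frac\epsilon4 .$$

Finally, the expected reward that the output would collect after step $H$ is at most $2\Pr(\ell>H)\le2\zeta$. Its expected $H$-step reward is therefore at least

$$V-2\zeta\ge J_H(s_0)-\epsilon/2-3\zeta\ge J_H(s_0)-\epsilon. \qquad∎$$

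## V. Conclusion

Horizon-free learning does not require a model of the transitions: it is enough that the action-value functions of policies are linear. Measuring Bellman residuals over complete rollouts keeps their noise independent of the horizon, and the rank test limits the number of policies that must be tried. Several questions remain.

- Theorem 1 has the factor $d^6$, whereas the lower bound in Remark 2 has $d^2$. We have not tried to optimize the exponents in Theorem 2, and for the special case of linear MDPs the bound of [7] is smaller.
- Both algorithms search a grid of exponential size and test for approximate low rank. We do not know whether a horizon-free bound can be attained in polynomial time.
- Lemma 3 relies on exact linearity. A version that tolerates approximation error would extend the results to the approximate setting of [1], [11] and [12].
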